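# Rates and obstructions for the chattering approximation of relaxed controls of backward systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well strict controls with at most $N$ switches on average approximate the relaxed controls of a backward stochastic differential equation. The control set is compact. The generator $b$ and the running cost are bounded, Lipschitz in $(y,z)$ and $\frac12$-Hölder in time.

If the control acts uniformly in all directions, there are only two possibilities. When $pb$ has a maximizer independent of $z$, for every vector $p$ and at every reachable point, all relaxed trajectories are approximated at the rate $N^{-1/2}$. Otherwise the approximation is not uniform and can be arbitrarily slow. The second case occurs for a smooth scalar equation with terminal value zero.

The same condition on the full Hamiltonian gives the rate $N^{-1/2}$ for the optimal value. If it fails at time zero, then on short horizons the value converges arbitrarily slowly for a linear initial cost and suitable bounded terminal conditions. Finally, when the terminal condition is a Lipschitz function of $W_T$, the rate $N^{-1/2}$ always holds in law, and it is exact for the scalar equation above.

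## 1. Introduction

Consider the controlled backward stochastic differential equation (BSDE)

$$
dy_t^v=b(t,y_t^v,z_t^v,v_t)\,dt+z_t^v\,dW_t,\qquad y_T^v=\xi, \tag{1}
$$

with the cost

$$
J(v)=\mathbb E\Big[g(y_0^v)+\int_0^T h(t,y_t^v,z_t^v,v_t)\,dt\Big].
$$

A strict control takes its values in a compact set $U$. A relaxed control takes its values among the probability measures on $U$.

Maximum principles for this problem were given by Dokuchaev and Zhou [7] and by Bahlali [1]. The method of [1] is to treat relaxed controls first and to return to strict ones through two facts: each relaxed trajectory is a limit of strict trajectories [1, Lemma 14], and the two problems have the same value [1, Lemma 15]. We determine how far these two facts can be made quantitative.

For ordinary differential equations the chattering approximation is uniform. The error with $N$ switches has a bound that does not depend on the relaxed control, however irregular that control is; see Gamkrelidze [8] and Sager, Bock and Diehl [16]. For the value of a controlled diffusion, rates were obtained by Krylov [14], Barles and Jakobsen [2], and Jakobsen, Picarelli and Reisinger [10]. For BSDEs, the stability theorem of Hu and Peng [9] gives convergence for each fixed relaxed control, without a rate.

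The obstacle in the backward case is the one stressed in [1]: the process $z$ has no pointwise estimate in time. Zhang's regularity theorem [17] does not help, because an arbitrary control destroys the Markov structure. We show that the obstacle is real, and that one can read from the Hamiltonian

$$
H(t,y,z,p,a)=p\,b(t,y,z,a)-h(t,y,z,a)
$$

whether it is present. Throughout, $b$ and $h$ are bounded, Lipschitz in $(y,z)$ and $\frac12$-Hölder in $t$.

Our main result concerns trajectories. Suppose that the convex hull of $b(t,y,z,U)$ always contains a ball of fixed radius. Then chattering is uniform if and only if, at each reachable $(t,y)$ and for each $p$, one action maximizes $pb$ for all $z$ at once. In that case the rate is $N^{-1/2}$, for any square integrable $\xi$ (Theorem 8). In the opposite case a single relaxed control can defeat any prescribed rate (Theorem 10). So [1, Lemma 14] admits no general rate, even for smooth scalar data and $\xi=0$.

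The second result concerns values. If $H$ has maximizers independent of $z$, the value is approximated at the rate $N^{-1/2}$ (Theorem 8). If this fails at time zero, then on short horizons there are a linear $g$ and bounded terminal conditions for which the convergence is arbitrarily slow (Theorem 12).

The third result shows that, for $\xi=\Phi(W_T)$ with $\Phi$ Lipschitz, the obstruction is purely pathwise. The law of every relaxed trajectory is approximated at the rate $N^{-1/2}$, with no condition on the maximizers (Theorem 15). This rate is exact for a fixed smooth equation (Theorem 16). The closest earlier estimate is that of [2], where a switching cost $k$ changes the value of a forward problem by $O(k^{1/3})$. That is the same scaling, obtained there for bounded diffusion coefficients and without a terminal constraint.

Several ideas are borrowed. The control in Theorem 8 is the extremal aiming rule of Krasovskii and Subbotin [13], which is also Blackwell's approachability strategy [3]. Treating $z$ as a second control is classical; see Kohlmann and Zhou [12]. The statements about slow convergence are modelled on Bernstein's lethargy theorem. Keeping an error exactly Gaussian, as in Lemma 14, is related to the smoothing argument of Bolthausen [4] and to the random walk of Liu, Sah and Sawhney [15].

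Section 2 contains the definitions and assumptions, Section 3 the first two results, and Section 4 the approximation in law.

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $|\cdot|$ for Euclidean norms and lengths of intervals, and $A^*$ for the transpose of $A$. Unless stated otherwise, constants $C$ depend only on the dimensions, $T$, $\|\xi\|$ and the constant $L$ below.

## 2. Formulation of the problem

Let $(W_t)_{t\ge0}$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\mathcal F_t)$. The unknowns in (1) take values in $\mathbb R^n\times\mathbb R^{n\times d}$, and $\xi\in L^2(\mathcal F_T)$.

### 2.1 The strict control problem

The following assumptions hold throughout. The set $U\subset\mathbb R^m$ is compact and $g$ is $L$-Lipschitz. Each of the functions $f=b,h$ is continuous and satisfies

$$
|f|\le L,\qquad |f(t,y,z,a)-f(t',y',z',a)|\le L\big(|t-t'|^{1/2}+|y-y'|+|z-z'|\big). \tag{2}
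$$

Compactness of $U$ and boundedness of $b,h$ are also assumed in [1, Section 4].

**Definition 1.** A *strict control* is a progressively measurable $U$-valued process. It is a *step control* if its paths are right continuous step functions on $[0,T)$. In that case $S(u)$ denotes its number of jumps. We let $\mathcal U_N$ be the set of step controls with $\mathbb E S(u)\le N$.

In particular, the switching times may be arbitrary stopping times.

### 2.2 The relaxed model

**Definition 2.** A *relaxed control* is a progressively measurable process $q$ with values in the probability measures on $U$. The set of relaxed controls is $\mathcal R$.

We write $f(t,y,z,q_t)=\int_U f(t,y,z,a)\,q_t(da)$. With this convention, (1) defines $(y^q,z^q)$ and $J(q)$. Put

$$
D(u,q)^2=\mathbb E\Big[\sup_{t\le T}|y^u_t-y^q_t|^2+\int_0^T|z^u_t-z^q_t|^2dt\Big].
$$

The quantities to be estimated are

$$
D_N(q)=\inf_{u\in\mathcal U_N}D(u,q),\qquad \Delta_N=\sup_{q\in\mathcal R}D_N(q),
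$$

and the difference between $V_N=\inf_{\mathcal U_N}J$ and $V=\inf_{\mathcal R}J$.

**Definition 3.**

- A point $(t,y)$ is *$H$-regular* if, for every $p\in\mathbb R^n$, some $a\in U$ maximizes $H(t,y,z,p,\cdot)$ for all $z$ simultaneously. It is *$b$-regular* if this holds with $h$ replaced by $0$.
- A point $(t,y)$ with $t<T$ is *reachable* if $y$ belongs to the support of the law of $y_t^q$ for some $q\in\mathcal R$.
- The system is *fully actuated* if there is $r>0$ such that each set $K(t,y,z)=\operatorname{conv}b(t,y,z,U)$ contains a ball of radius $r$.

**Remark 4.** If $b=b_1(t,y,z)+b_2(t,y,a)$, every point is $b$-regular. In contrast, take $n=d=T=1$, $U=\{-1,1\}^2$, and

$$
b\big(z,(a,a')\big)=a'+a\,\varphi(z),\qquad \varphi(z)=\frac{2z}{1+z^2},\qquad \xi=0. \tag{3}
$$

This system is fully actuated and satisfies the assumptions of [1]. No point is $b$-regular: for $p=1$, the value $z=1$ requires $a=1$, whereas $z=-1$ requires $a=-1$.

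## 3. Necessary and sufficient conditions for a rate of approximation

### 3.1 Preliminary results

We use the standard a priori estimate [5, Proposition 3.2]. Let $q\in\mathcal R$. Let $(\hat y,\hat z)$ be adapted, with $\mathbb E[\sup|\hat y|^2+\int|\hat z|^2dt]<\infty$ and

$$
d\hat y_t=[b(t,\hat y_t,\hat z_t,q_t)+e_t]\,dt+\hat z_t\,dW_t .
$$

Then, for $s\in[0,T]$,

$$
\mathbb E\Big[\sup_{[s,T]}|\hat y-y^q|^2+\int_s^T|\hat z-z^q|^2dt\Big]\le C\,\mathbb E\Big[|\hat y_T-\xi|^2+\Big(\int_s^T|e_t|\,dt\Big)^2\Big]. \tag{4}
$$

This constant does not depend on $\xi$ and is uniform over bounded ranges of $T$.

We also use the following selection fact. If $Q$ is a compact subset of a Euclidean space and $\Gamma\subset\mathbb R^k\times Q$ is closed, the lexicographically least point of the section $\Gamma_x$ is a Borel function on $\{x:\Gamma_x\neq\emptyset\}$.

**Lemma 5.** *For a strict control $u$ and $q\in\mathcal R$, put*

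$$
R_t=\int_0^t\big[b(s,y_s^q,z_s^q,u_s)-b(s,y_s^q,z_s^q,q_s)\big]ds .
$$

*Then $C^{-1}D(u,q)\le\big\|\sup_t|R_t|\big\|\le C\,D(u,q)$.*

**Proof.** The pair $(y^q+R,z^q)$ solves the equation controlled by $u$ with an error $|e_t|\le L|R_t|$ and terminal value $\xi+R_T$. So (4) gives the first inequality. The second follows from (2), Doob's inequality and the identity

$$
R_t=(y^u_t-y^q_t)-(y^u_0-y^q_0)-\int_0^t(z^u-z^q)\,dW-\int_0^t\big[b(s,y^u,z^u,u)-b(s,y^q,z^q,u)\big]ds. \qquad\blacksquare
$$

The proof of [1, Lemma 14] passes through a pointwise convergence statement [1, Lemma 13], which fails for oscillating controls. The conclusion is nevertheless true, by the chattering lemma and Lemma 5. We use neither of these statements of [1].

The lower bounds come from one deterministic construction. Its data are pairs $(z_1,a_1),\dots,(z_l,a_l)$, an interval $[t_*,t_*+s)$ and positive integers $\nu=(\nu_j)_{j\ge1}$. Put

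$$
I_j=\big[t_*+s(1-2^{1-j}),\ t_*+s(1-2^{-j})\big).
$$

Divide $I_j$ into $\nu_j$ equal *cycles*, and each cycle into $l$ equal parts. Set $(\zeta_t,\alpha_t)=(z_i,a_i)$ on the $i$-th part. We call $(\zeta,\alpha)$ the *pattern*.

**Lemma 6.** *Let $f$ be a continuous real function satisfying (2) with some constant $\Lambda$. Suppose that no $a\in U$ maximizes $f(t_*,y_*,z,\cdot)$ for all $z$. Then there are pairs $(z_i,a_i)_{i\le l}$ and numbers $\gamma,\rho>0$ with the following property, for all $s$ and $\nu$.*

*If $x$ is a continuous path with $|t-t_*|^{1/2}+|x_t-y_*|\le\rho$ on $[t_*,t_*+s]$, and $u$ is a $U$-valued step function, then*

$$
\int_{I_j}\big[f(t,x_t,\zeta_t,\alpha_t)-f(t,x_t,\zeta_t,u_t)\big]dt\ \ge\ \gamma|I_j|\Big(1-\frac{2S(u)}{\nu_j}\Big)\qquad(j\ge1). \tag{5}
$$

**Proof.** Write $f_*=f(t_*,y_*,\cdot,\cdot)$. The open sets $\{a:f_*(z,a)<\max_Uf_*(z,\cdot)\}$ cover $U$. Take a finite subcover, indexed by $z_1,\dots,z_l$, and let $a_i$ maximize $f_*(z_i,\cdot)$. Then

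$$
2\gamma:=\min_{a\in U}\frac1l\sum_i\big[f_*(z_i,a_i)-f_*(z_i,a)\big]>0 .
$$

With $f_*$ in place of $f$, the integrand in (5) is nonnegative. Its mean is at least $2\gamma$ on each cycle where $u$ is constant, and there are at least $\nu_j-S(u)$ such cycles. Returning to $f$ changes the integrand by at most $2\Lambda\rho$. Take $\rho=\gamma/(2\Lambda)$. $\blacksquare$

**Lemma 7.** *Let $\lambda>0$ and $c_j>0$ be fixed. Suppose that numbers $E_N(\nu)$ satisfy $E_N(\nu)\ge c_j$ whenever $N\le\lambda\nu_j$. Then for every sequence $\varepsilon_N\to0$ there is $\nu$ such that $E_N(\nu)\ge\varepsilon_N$ for all large $N$.*

**Proof.** Choose $N_1<N_2<\cdots$ with $\varepsilon_N\le c_j$ for $N\ge N_j$, and take $\nu_j\ge N_{j+1}/\lambda$. For $N_j\le N<N_{j+1}$ we get $E_N(\nu)\ge c_j\ge\varepsilon_N$. $\blacksquare$

### 3.2 Sufficient conditions

**Theorem 8 (Uniform chattering).** *Suppose that every reachable point is $H$-regular. For each $q\in\mathcal R$ and $N\ge1$ there is a strict control $u$, constant on the intervals $[kT/N,(k+1)T/N)$, such that*

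$$
D(u,q)\le CN^{-1/2},\qquad J(u)\le J(q)+CN^{-1/2}.
$$

*In particular $V_N-V\le CN^{-1/2}$. If every reachable point is only assumed $b$-regular, then $\Delta_N\le CN^{-1/2}$.*

**Proof.** Put $\delta=T/N$, $t_k=k\delta$, $(y,z)=(y^q,z^q)$ and $F=(b,h)$. We construct $u$ one interval at a time, together with

$$
(R_t,R^0_t)=\int_0^t\big[F(s,y_s,z_s,u_s)-F(s,y_s,z_s,q_s)\big]ds,\qquad P_t=\big(R_t,\max(R^0_t,0)\big).
$$

On $[t_k,t_{k+1})$ we use an action that minimizes the scalar product $P_{t_k}F(t_k,y_{t_k},z',\cdot)$ for all $z'$.

Such an action exists almost surely, because $(t_k,y_{t_k})$ is almost surely reachable. If $R^0_{t_k}>0$, take a common maximizer of $H$ for $p=-R_{t_k}/R^0_{t_k}$. Otherwise take a cluster point of common maximizers for $p=-jR_{t_k}$ as $j\to\infty$. The defining condition is closed, so the action can be chosen $\mathcal F_{t_k}$-measurable.

Whatever the value of $z_t$, we then have, for $t\in[t_k,t_{k+1})$,

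$$
P_{t_k}\big[F(t_k,y_{t_k},z_t,u_t)-F(t_k,y_{t_k},z_t,q_t)\big]\le0 .
$$

Let $\bar P=\sup_t|P_t|$. Since $|P_t-P_{t_k}|\le C\delta$, assumption (2) gives, for almost every such $t$,

$$
\frac d{dt}|P_t|^2=2P_t\big[F(t,y_t,z_t,u_t)-F(t,y_t,z_t,q_t)\big]\le C\bar P\big(\sqrt\delta+|y_t-y_{t_k}|\big)+C\delta .
$$

Integration and Young's inequality yield

$$
\mathbb E\bar P^2\le C\delta+C\sum_k\int_{t_k}^{t_{k+1}}\|y_t-y_{t_k}\|^2dt\le C\delta\Big(1+\mathbb E\int_0^T|z_t|^2dt\Big)\le C\delta .
$$

By Lemma 5, $D(u,q)\le C\sqrt\delta$. Moreover $J(u)-J(q)\le C\,D(u,q)+\mathbb ER_T^0\le C\sqrt\delta$. The last assertion is the case $h=0$. $\blacksquare$

**Remark 9.** The exponent is optimal on the class (2). Take $n=d=T=1$, $U=\{-1,1\}^2$, $\xi=0$, $h=0$, $g(y)=y$ and

$$
b=a'+aN^{-1/2}\sin(4\pi Nt).
$$

Here $L$ does not depend on $N$. Compared with the optimal control, each of the $2N$ periods that contains no switch adds at least $N^{-3/2}/\pi$ to $-\int_0^1 b\,dt$. Since $J=y_0=-\mathbb E\int_0^1b\,dt$, we get $\Delta_N\ge V_N-V\ge N^{-1/2}/\pi$.

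### 3.3 Necessary conditions

**Theorem 10 (The alternative for trajectories).** *Let the system be fully actuated, and fix any $\xi\in L^2(\mathcal F_T)$. Suppose that some reachable point is not $b$-regular. Then for every sequence $\varepsilon_N\to0$ there is $q\in\mathcal R$ such that*

$$
D_N(q)\ge\varepsilon_N\quad\text{for all large }N.
$$

*Consequently, for a fully actuated system the following are equivalent:*

1. *$\Delta_N\to0$;*
2. *$\Delta_N=O(N^{-1/2})$;*
3. *every reachable point is $b$-regular.*

**Proof.** Let $(t_*,y_*)$ be reachable by means of $q^0$ and not $b$-regular. Choose a unit vector $p$ for which there is no common maximizer. Apply Lemma 6 to $f=pb$, obtaining $(z_i,a_i)$, $\gamma$ and $\rho$.

We shall twice use the following consequence of comparing support functions. If a compact convex set contains the ball $B(c,r_1)$, then every compact convex set within Hausdorff distance $r_2<r_1$ of it contains $B(c,r_1-r_2)$.

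*Step 1: a trajectory with room for corrections.* Take a rectangular lattice in the variables $(t,y,z)$, so fine that $K$ varies by at most $r/2$ on each cell. At each node choose the centre of a ball of radius $r$ contained in $K$, and interpolate multilinearly. This gives a bounded Lipschitz function $c$ with $B(c(t,y,z),r/2)\subset K(t,y,z)$.

For $\theta\in(0,1)$, let $(\bar y,\bar z)$ solve the BSDE with terminal value $\xi$ and generator

$$
(1-\theta)\,b(t,y,z,q_t^0)+\theta\,c(t,y,z).
$$

Denote its drift by $\bar b_t$. By (4), $\|\bar y_{t_*}-y^{q^0}_{t_*}\|\le C\theta$. Fix $\theta$ so small that the event $A_0=\{|\bar y_{t_*}-y_*|<\rho/4\}$ has probability $2\beta>0$.

Put $r'=\theta r/4$. By convexity, $B(\bar b_t,2r')\subset K(t,\bar y_t,\bar z_t)$. Hence

$$
B(\bar b_t,r')\subset K(t,y,\bar z_t)\qquad\text{whenever }|y-\bar y_t|\le r'/L. \tag{6}
$$

*Step 2: inserting the pattern.* Let

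$$
\eta=\min\{r'/L,\ r'(T-t_*)/2,\ \rho/4\},\qquad 0<s\le\min\{(T-t_*)/2,\ \rho^2/4\}.
$$

Given $\nu$, solve on $[t_*,t_*+s]$ the forward equation

$$
dx_t=b(t,x_t,\zeta_t,\alpha_t)\,dt+\zeta_t\,dW_t,\qquad x_{t_*}=\bar y_{t_*}.
$$

Put $\tau=\inf\{t\ge t_*:|x_t-\bar y_t|\ge\eta\}\wedge(t_*+s)$, and define

$$
(y_t,z_t)=\begin{cases}(\bar y_t,\bar z_t),&t<t_*,\\[2pt] (x_t,\zeta_t),&t_*\le t<\tau,\\[2pt] \Big(\bar y_t+\dfrac{T-t}{T-\tau}(x_\tau-\bar y_\tau),\ \bar z_t\Big),&t\ge\tau.\end{cases}
$$

Then $y$ is an Itô process with diffusion coefficient $z$, and $y_T=\xi$. After $\tau$, its drift is within $r'$ of $\bar b_t$, and $|y_t-\bar y_t|\le r'/L$. By (6), the drift belongs to $K(t,y_t,z_t)$ at all times.

Carathéodory's theorem and the selection fact now give $q\in\mathcal R$ that produces this drift, with $q_t=\delta_{\alpha_t}$ on $[t_*,\tau)$. By uniqueness, $(y^q,z^q)=(y,z)$.

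Let $A$ be the part of $A_0$ on which both $x$ and $\bar y$ stay at distance less than $\eta/2$ from $\bar y_{t_*}$ during $[t_*,t_*+s]$. The process $\bar y$ is continuous, and the coefficients of $x$ are bounded independently of $\nu$. By Doob's inequality we can therefore fix $s$, independently of $\nu$, so that $\mathbb P(A)\ge\beta$. On $A$ we have $\tau=t_*+s$, and $x$ satisfies the hypothesis of Lemma 6.

*Step 3: the lower bound.* Let $u\in\mathcal U_N$, and let $R$ be as in Lemma 5. On $A$, the left side of (5) is the increment of $-pR$ over $I_j$. Thus

$$
C\,D(u,q)\ge2\,\mathbb E\sup_t|R_t|\ge\gamma|I_j|\Big(\beta-\frac{2N}{\nu_j}\Big).
$$

So $D_N(q)\ge\gamma\beta|I_j|/(2C)$ whenever $N\le\beta\nu_j/4$. Lemma 7 gives the first assertion.

If (3) in the list fails and $\Delta_N\to0$, the choice $\varepsilon_N=\Delta_N+1/N$ yields a contradiction. So the first condition implies the third. The third implies the second by Theorem 8, and the second trivially implies the first. $\blacksquare$

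**Remark 11.** The slow convergence is already visible in $y$ alone. Since $b$ is bounded, Itô's formula for $|y^u-y^q|^2$ and the Burkholder–Davis–Gundy inequality give

$$
D(u,q)^2\le C\,\mathbb E\int_0^T|y^u_t-y^q_t|\,dt .
$$

As $\varepsilon_N$ is arbitrary, the first assertion of Theorem 10 also holds for this weaker distance.

The next theorem does not need full actuation. The oscillations are now placed in the terminal condition.

**Theorem 12 (Slow convergence of values).** *Suppose that, for some $y_*$ and $p$, no action maximizes $H(0,y_*,z,p,\cdot)$ for all $z$. Take $g(y)=py$. There is $T_0>0$ such that, for every horizon $T\le T_0$ and every sequence $\varepsilon_N\to0$, some bounded terminal condition gives*

$$
V_N-V\ge\varepsilon_N\quad\text{for all large }N.
$$

**Proof.** Apply Lemma 6 to $f=H(\cdot,\cdot,\cdot,p,\cdot)$, with $t_*=0$ and $s=T\le\min(1,\rho^2/4)$. In this proof, constants may depend on $p$, $\rho$ and the $z_i$, but not on $T$, $\nu$, $j$ or the controls. Taking expectations in (1) gives

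$$
J(v)=p\,\mathbb E\xi-\mathbb E\int_0^Tf(t,y^v_t,z^v_t,v_t)\,dt. \tag{7}
$$

Let $x$ start at $y_*$ and solve

$$
dx_t=b(t,x_t,\zeta_t1_{t<\tau},\alpha_t)\,dt+\zeta_t1_{t<\tau}\,dW_t,\qquad \tau=\inf\{t:|x_t-y_*|\ge\rho/2\}\wedge T .
$$

Set $\xi=x_T$. This variable is bounded, and $(y^\alpha_t,z^\alpha_t)=(x_t,\zeta_t1_{t<\tau})$. Doob's inequality gives $\mathbb P(\tau<T)\le CT$.

Given $u\in\mathcal U_N$, let $v=\alpha$ on $I_j$ and $v=u$ elsewhere. By (4), $D(u,v)\le C|I_j|$, so

$$
\mathbb E\int_0^T\big(|y^u-y^v|+|z^u-z^v|\big)dt\le C\sqrt T\,|I_j| .
$$

The interval $[\inf I_j,T]$ has length $2|I_j|$. Applying (4) on it gives

$$
\mathbb E\int_{I_j}\big(|y^u-y^\alpha|+|z^u-z^\alpha|\big)dt\le C|I_j|^{3/2}\le C\sqrt T\,|I_j| .
$$

Insert these two estimates in (7), and use (5) on $\{\tau=T\}$:

$$
\begin{aligned}
J(u)-J(v)&\ge\mathbb E\int_{I_j}\big[f(t,y^\alpha,z^\alpha,\alpha)-f(t,y^\alpha,z^\alpha,u)\big]dt-C\sqrt T\,|I_j|\\
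&\ge|I_j|\Big(\gamma-\frac{2\gamma N}{\nu_j}-C\sqrt T\Big).
\end{aligned}
$$

Choose $T_0$ so that also $C\sqrt{T_0}\le\gamma/4$. Since $J(v)\ge V$, we obtain $V_N-V\ge\gamma|I_j|/4$ whenever $N\le\nu_j/4$. Lemma 7 completes the proof. $\blacksquare$

## 4. The rate of approximation in law

For continuous processes $Y,Y'$ on $[0,T]$, let $\mathcal W(Y,Y')$ be the infimum of $\sup_t\|Y_t-Y'_t\|$ over all couplings of their laws. The gluing lemma gives the triangle inequality for $\mathcal W$. Put

$$
\Delta_N^{\rm law}=\sup_{q\in\mathcal R}\ \inf_{u\in\mathcal U_N}\mathcal W\big((W,y^u),(W,y^q)\big).
$$

To bound this quantity we rearrange $z$ and the control together on short blocks of time. The rearrangement anticipates $W$, so it has to be driven by a new Brownian motion.

### 4.1 Preliminary results

Fix $q\in\mathcal R$ and $\varepsilon\in(0,1]$. Write $(y,z)=(y^q,z^q)$, with $z$ predictable, and set

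$$
Y=(W,y),\qquad \sigma_t=\begin{pmatrix}I_d\\ z_t\end{pmatrix},\qquad M_t=\int_0^t\sigma\,dW .
$$

Choose a deterministic $t_0\in(0,T)$ with $\mathbb E\int_0^{t_0}|\sigma|^2dt\le\varepsilon^2$. For $k\ge0$ define

$$
\tau_k=\inf\Big\{t\ge t_0:\int_{t_0}^t|\sigma_s|^2ds\ge k\varepsilon^2\Big\}\wedge T .
$$

Since $|\sigma|\ge1$, both $t_0$ and the lengths $\ell_k=\tau_k-\tau_{k-1}$ are at most $\varepsilon^2$. The number $\kappa$ of nonempty blocks $[\tau_{k-1},\tau_k)$ satisfies $\mathbb E\kappa\le C\varepsilon^{-2}$.

**Lemma 13.** *There is an integer $m_0=m_0(n,d)$ with the following property. For each $k\ge1$ there are $\mathcal F_{\tau_k}$-measurable $\lambda_i\ge0$, $s_i\in[\tau_{k-1},\tau_k]$ and $a_i\in U$, $i\le m_0$, with $\sum_i\lambda_i=\ell_k$ and*

$$
\sum_i\lambda_i\big(b(s_i,y_{s_i},z_{s_i},a_i),\ \sigma_{s_i}\sigma_{s_i}^*\big)=\int_{\tau_{k-1}}^{\tau_k}\big(b(s,y_s,z_s,q_s),\ \sigma_s\sigma_s^*\big)\,ds. \tag{8}
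$$

**Proof.** The mean of an integrable function with values in a Euclidean space lies in the convex hull of its range. So Carathéodory's theorem gives a solution for almost every $\omega$.

By predictability, $(s,\omega)\mapsto(y,z)_{s\wedge\tau_k}$ is $\mathcal B\otimes\mathcal F_{\tau_k}$-measurable. Hence the set of solutions is product measurable. Since $\mathcal F_{\tau_k}$ is complete, a product measurable set with nonempty sections in a Polish space has a measurable selection [6, Theorem III.22]. $\blacksquare$

We call $\Pi_k=\big(\lambda_i,a_i,z_{s_i},b(s_i,y_{s_i},z_{s_i},a_i)\big)_{i\le m_0}$ the *plan* of block $k$. Cut this block into consecutive left closed intervals of lengths $\lambda_i$. On the $i$-th interval put

$$
s(t)=s_i,\quad \hat u_t=a_i,\quad \hat z_t=z_{s_i},\quad \hat\sigma_t=\sigma_{s_i},\quad \hat b_t=b(s_i,y_{s_i},z_{s_i},a_i).
$$

On $[0,t_0)$ let $\hat u$ be a fixed action, $\hat z=0$ and $\hat b=0$. Finally put $\phi^k_s=\hat\sigma_{\tau_{k-1}+s}1_{s<\ell_k}$. This is a step function, so its stochastic integrals are finite sums.

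**Lemma 14.** *On an extension of the probability space there are processes $B^k$, $k\ge1$, and vectors $G_k\in\mathbb R^{d+n}$, $k\ge0$, such that:*

*(a) $B^k$ is a $d$-dimensional Brownian motion independent of $\mathcal F_{\tau_k}$ and $B^1,\dots,B^{k-1}$ taken together;*

*(b) $G_k$ has law $\mathcal N(0,\varepsilon^2I)$ and is independent of $\mathcal F_{\tau_k}$;*

*(c) $G_k-G_{k-1}=\int\phi^k\,dB^k-(M_{\tau_k}-M_{\tau_{k-1}})$.*

**Proof.** Take Brownian motions $\tilde B^k$, standard Gaussian vectors $\eta_k$, and $G\sim\mathcal N(0,\varepsilon^2I)$, independent of one another and of $\mathcal F_T$. Let $\mathcal H_k$ be generated by $\mathcal F_{\tau_k}$ and $(\tilde B^j,\eta_j)_{j\le k}$. Let $\mathcal H_k^-$ be generated by $\mathcal F_{\tau_k}$ and $(\tilde B^j,\eta_j)_{j<k}$.

Fix $k_0$, set $G_{k_0}=G$, and proceed backwards. Suppose that $G_k\sim\mathcal N(0,\varepsilon^2I)$ is independent of $\mathcal H_k$. By (8),

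$$
\Sigma_k:=\int\phi^k(\phi^k)^*ds=\int_{\tau_{k-1}}^{\tau_k}\sigma\sigma^*ds\le\varepsilon^2I .
$$

Define

$$
\tilde G=\int\phi^k\,d\tilde B^k+(\varepsilon^2I-\Sigma_k)^{1/2}\eta_k,\qquad
B^k_t=\tilde B^k_t+\varepsilon^{-2}\Big(\int_0^t(\phi_s^k)^*ds\Big)(G_k-\tilde G).
$$

Given $\mathcal H_k^-$, the vector $\tilde G$ has law $\mathcal N(0,\varepsilon^2I)$. By Gaussian regression it is conditionally independent of the process $\tilde B^k_t-\varepsilon^{-2}\big(\int_0^t(\phi^k_s)^*ds\big)\tilde G$. Therefore $(B^k,G_k)$ has the same conditional law as $(\tilde B^k,\tilde G)$.

It follows that, given $\mathcal H_k^-$, the process $B^k$ is a Brownian motion independent of

$$
\Gamma_k:=G_k-\int\phi^k\,dB^k\sim\mathcal N(0,\varepsilon^2I-\Sigma_k).
$$

Set $G_{k-1}=\Gamma_k+M_{\tau_k}-M_{\tau_{k-1}}$, which is (c). For $w\in\mathbb R^{d+n}$,

$$
\mathbb E\big[e^{iwG_{k-1}}\mid\mathcal H_{k-1}\big]=e^{-\varepsilon^2|w|^2/2}\,\mathbb E\big[e^{iw(M_{\tau_k}-M_{\tau_{k-1}})+\frac12w^*\Sigma_kw}\mid\mathcal F_{\tau_{k-1}}\big]=e^{-\varepsilon^2|w|^2/2},
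$$

by optional stopping for a bounded exponential martingale. This continues the induction and proves (b).

The processes $B^1,\dots,B^{k-1}$ are then built from $\Gamma_k$ and $\mathcal H_k^-$-measurable variables, and $B^k$ is independent of all of these. This proves (a).

On an empty block the construction gives $B^k=\tilde B^k$ and $G_{k-1}=G_k$. So each constructed variable stops depending on $k_0$ once $k_0\ge\kappa$. Let $k_0\to\infty$. Properties (a)–(c) pass to the almost sure limit. $\blacksquare$

### 4.2 The upper bound

**Theorem 15 (Uniform chattering in law).** *Let $\xi=\Phi(W_T)$, where $\Phi$ is $L$-Lipschitz. Then, for all $N\ge1$,*

$$
\Delta_N^{\rm law}\le CN^{-1/2},\qquad V_N-V\le CN^{-1/2}.
$$

**Proof.** *Step 1: the rearranged trajectory.* With the notation of Section 4.1, put

$$
\hat Y_t=(\hat W_t,\hat y_t)=\Big(0,\ y_0+\int_0^t\hat b_s\,ds\Big)+\sum_k\int_0^{(t-\tau_{k-1})^+}\phi^k\,dB^k .
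$$

For $t\le t_0$ we have $\|\hat Y_t-Y_t\|=\|Y_0-Y_t\|\le C\varepsilon$. By (8) and (c), the errors at the ends of the blocks do not accumulate:

$$
\hat Y_{\tau_k}-Y_{\tau_k}=G_k-G_0-(Y_{t_0}-Y_0).
$$

For $t>t_0$, let $k(t)$ be the index with $\tau_{k-1}<t\le\tau_k$. The event $\{k(t)=k\}$ belongs to $\mathcal F_{\tau_k}$. This has three consequences:

- By (b), $\|G_{k(t)}\|^2=(d+n)\varepsilon^2$.
- By (a), $\|\hat Y_{\tau_{k(t)}}-\hat Y_t\|\le\varepsilon+L\varepsilon^2$.
- The time $\tau_{k(t)}$ is a stopping time, so $\|Y_{\tau_{k(t)}}-Y_t\|\le\varepsilon+L\varepsilon^2$.

Hence

$$
\sup_t\|\hat Y_t-Y_t\|\le C\varepsilon. \tag{9}
$$

*Step 2: the error in the equation.* Doob's inequality on each block, together with $\ell_k\le\varepsilon^2$, gives

$$
\mathbb E\int_{t_0}^T|y_{s(t)}-y_t|^2dt\le C\varepsilon^4+C\varepsilon^2\sum_k\mathbb E\int_{\tau_{k-1}}^{\tau_k}|z_t|^2dt\le C\varepsilon^2 .
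$$

Put $e_t=\hat b_t-b(t,\hat y_t,\hat z_t,\hat u_t)$. Before $t_0$ we have $|e_t|\le L$. After $t_0$ we have $|e_t|\le L(\varepsilon+|y_{s(t)}-\hat y_t|)$, because $z$ and the action were rearranged together. With (9) and $y_T=\Phi(W_T)$, this gives

$$
\mathbb E\Big[|\hat y_T-\Phi(\hat W_T)|^2+\Big(\int_0^T|e_t|\,dt\Big)^2\Big]\le C\varepsilon^2. \tag{10}
$$

*Step 3: return to the Brownian filtration.* The sequence $(\Pi_k,B^k_{\cdot\wedge\ell_k})_{k\ge1}$ determines $\hat u,\hat z,\hat b,\hat Y,e$ and $\kappa$. We construct a copy of it, marked by primes, on the original space.

The conditional law of $\Pi_k$ given the preceding terms can be realized by a Borel function of those terms and an independent uniform variable [11, Lemma 3.22]. Take independent uniform variables $\vartheta_k$ that are functions of $W_{t_0}$. Starting from $\tau_0'=t_0$, generate $\Pi_k'$ from the preceding primed terms and $\vartheta_k$, and put

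$$
\tau_k'=\tau_{k-1}'+\ell_k',\qquad B'^k_s=W_{\tau'_{k-1}+s}-W_{\tau'_{k-1}} .
$$

The variable $\vartheta_k$ is independent of the preceding terms. The plan $\Pi_k'$ is $\mathcal F_{\tau'_{k-1}}$-measurable, so $\tau'_k$ is a stopping time. By the strong Markov property, the two sequences have the same law.

Thus $u=\hat u'$ is a step control with $\mathbb ES(u)\le m_0\mathbb E\kappa\le C_1\varepsilon^{-2}$. Moreover,

$$
\hat W_t'=W_t-W_{t\wedge t_0},\qquad d\hat y_t'=\big[b(t,\hat y'_t,\hat z'_t,u_t)+e'_t\big]dt+\hat z'_t\,dW_t,
$$

and $\hat z'$ is square integrable by (8). From (4), (10) and $t_0\le\varepsilon^2$ we get

$$
\sup_t\|(W_t,y^u_t)-\hat Y'_t\|\le C\varepsilon .
$$

Together with (9), this gives $\mathcal W((W,y^u),Y)\le C\varepsilon$. If $N\ge C_1$, take $\varepsilon^2=C_1/N$. For smaller $N$ a constant control suffices, by (4).

For the values, add to the system a coordinate $y^{n+1}$ with generator $-h$ and terminal value $0$. Then $J=g(y_0)+y_0^{n+1}$. Initial values are deterministic, so the first bound, applied to the enlarged system, gives the second. $\blacksquare$

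### 4.3 The lower bound

**Theorem 16 (Exact orders for a smooth equation).** *For the system (3) there is $c>0$ such that, for all $N\ge1$,*

$$
\Delta_N\ge c,\qquad cN^{-1/2}\le\Delta_N^{\rm law}\le CN^{-1/2}.
$$

**Proof.** The sequence $\Delta_N$ is nonincreasing, so Theorem 10 gives the first bound. Theorem 15 gives the last. It remains to bound $\Delta^{\rm law}_N$ from below.

Take $s\in(0,1/8]$ and divide $[0,s)$ into $k$ cells of length $\ell=s/k$. Let $\zeta=1$ on the first half of each cell and $\zeta=-1$ on the second half. Put

$$
x_t=2t+\int_0^t\zeta\,dW,\qquad \tau=s\wedge\inf\{t:|x_t-2t|\ge1/4\}.
$$

Then $|x_\tau|\le1/2$ and $\mathbb P(\tau<s)\le16s$. Let $y=x$ up to $\tau$, and let $y$ then go linearly to $0$ at time $1$. This is the trajectory of a relaxed control $q$: use the action $(\zeta_t,1)$ before $\tau$, and mix the values of $a'$ afterwards.

Suppose that $u=(a,a')\in\mathcal U_N$, and that some coupling of $(W,y^u)$ and $(W,y)$ has distance at most $\varepsilon\le s^2$.

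We first show that $z^u$ must be close to $a$. Put $w_t=a_tz^u_t$. We have $\mathbb E(y_s-y_0)\ge2s-48s^2$ and $2-b(z^u,u)\ge1-\varphi(w)$. Comparing the means of the two increments over $[0,s]$ gives

$$
\mathbb E\int_0^s\frac{(1-w_t)^2}{1+w_t^2}\,dt\le50s^2 .
$$

Comparing their $L^2$ norms gives

$$
\Big(\mathbb E\int_0^sw_t^2\,dt\Big)^{1/2}\le\sqrt s+4s+2\varepsilon,\qquad\text{so}\qquad \mathbb E\int_0^sw_t^2\,dt\le s+Cs^{3/2}.
$$

By the Cauchy–Schwarz inequality, $\mathbb E\int_0^s|1-w_t|\,dt\le Cs^{3/2}$. Therefore

$$
\mathbb E\int_0^s(z_t^u-a_t)^2dt=\mathbb E\int_0^s\big[w_t^2-1+2(1-w_t)\big]dt\le Cs^{3/2}. \tag{11}
$$

Now let $\partial_i$ denote the increment over the $i$-th cell, and consider

$$
\psi(W,y)=\frac1k\sum_{i=1}^k\min\Big\{1,\ \ell^{-1/2}\big|\,|\partial_iy|-|\partial_iW|\,\big|\Big\}.
$$

The variables $\partial_ix-2\ell$ and $\partial_iW$ are independent with law $\mathcal N(0,\ell)$. So

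$$
\mathbb E\psi(W,y)\ge c_0-2\sqrt s-16s,
$$

where $c_0=\mathbb E\min\{1,||Z|-|Z'||\}>0$ for independent standard normal variables $Z,Z'$.

On a cell where $u$ is constant, $|\partial_iy^u-a\,\partial_iW|\le2\ell+|\int_{\rm cell}(z^u-a)\,dW|$. On average, at most $N$ cells contain a switch. Hence (11) and the Cauchy–Schwarz inequality give

$$
\mathbb E\psi(W,y^u)\le N/k+Cs^{1/4}.
$$

Fix $s$ so small that the terms depending on $s$ in the last two bounds add up to at most $c_0/4$. Take $k=\lceil4N/c_0\rceil$. The two expectations then differ by at least $c_0/2$, while the coupling shows that they differ by at most $4\varepsilon/\sqrt\ell$. Thus

$$
\Delta_N^{\rm law}\ge\min\Big\{s^2,\ \frac{c_0}8\sqrt{s/k}\Big\}\ge cN^{-1/2}. \qquad\blacksquare
$$

**Remark 17.** Full actuation cannot simply be dropped from Theorem 10, nor the regularity of $\xi$ from Theorem 15. Take $n=2$, $d=T=1$ and $U=\{-1,1\}$. Let $\zeta$ be the pattern on $[0,1)$ with values $1,-1$, and put

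$$
b=\big(0,\ a\varphi(z^1)\big),\qquad \xi=\Big(\int_0^1\zeta\,dW,\ 0\Big).
$$

No point is $b$-regular. For every control we have $z^1=\zeta$, and the second coordinate of $y_0^u$ equals $-\mathbb E\int_0^1u_t\zeta_t\,dt$. This is $-1$ for the control $\zeta$, and at least $-1+|I_j|(1-N/\nu_j)$ for $u\in\mathcal U_N$. By Lemma 7, a suitable $\nu$ makes both $\Delta_N$ and $\Delta_N^{\rm law}$ eventually larger than any given null sequence.

Yet $\Delta_N\to0$ for every $\nu$. Indeed, let $\bar a_t$ be the mean of $q_t$. At each time $k/N$, choose $u$ with sign opposite to that of $\int_0^{k/N}(u-\bar a)\,dt$. Then $|\int_0^t(u-\bar a)\,ds|\le2/N$ for all $t$. Since $\zeta$ has finitely many jumps on $[0,1-2^{-j}]$, we get $\sup_t|R_t|\le2^{1-j}+C_j/N$, with $C_j$ independent of $q$. Lemma 5 gives the claim.
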